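# Quasimonotonic Polytope-Valued Maps and Right-Hand-Side Representations in Parametric Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-fractional images of affine point-to-set maps are quasimonotonic in the sense of Fiacco and Kyparisis. We ask whether the feasible set map of a linear program can be quasimonotonic for any other reason. We treat maps on an open convex parameter set whose values are full-dimensional polytopes of one combinatorial type, with continuous vertices none of which is confined to countably many rectifiable curves.

Such a map is quasimonotonic exactly when its vertices are linear-fractional and the line of each edge passes through a fixed point, possibly at infinity, outside the edge. It is then locally a linear-fractional image of an affine map exactly when a Menelaus product attached to each two-dimensional face equals one. This is automatic if no such face stays in a fixed plane. If the polytopes are also simple, the map is that of a right-hand-side linear program, up to projective changes of variables and parameters. When a face does stay in a fixed plane, there are examples in every dimension $n\ge2$ that are not linear-fractional images of any convex map, even locally.

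## 1. Introduction

Let $S\subset E^k$ be nonempty, open and convex, and let $n\ge2$. This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in R(e),\qquad P'(e)$$

where $e\in S$ and $R(e)$ is a polytope in $E^n$, and its optimal value function $f^*$. The principal case is the parametric linear program $L(e)$, in which $f$ is linear and

$$R(e)=\{x\mid A(e)x\le b(e)\}.$$

Fiacco and Kyparisis (1983) introduced quasimonotonic point-to-set maps. Their Proposition 4.23 shows that $f^*$ is quasimonotonic whenever $f$ and $R$ are. The quasiconvex half of that result is also due to Oettli (1981).

Every affine map is quasimonotonic, and the transformation of Charnes and Cooper (1962) turns affine maps into further examples. It is natural to ask how much more the definition contains. In particular, if the optimal value of $L(e)$ is quasimonotonic for every linear objective, must $L(e)$ be a right-hand-side program in disguise?

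We answer this for maps of constant combinatorial type whose vertices are continuous and are not confined to countably many rectifiable curves. No differentiability is required, and $S$ may be arbitrarily small.

- Proposition 3.4 determines all quasimonotonic maps in this class.
- Proposition 4.2 identifies the only obstruction to a local affine representation.
- Proposition 5.1 gives a right-hand-side representation on all of $S$ when the polytopes are simple and no two-dimensional face stays in a fixed plane.

The obstruction does occur, for instance for the triangle with vertices $(e_1,e_2)$, $(2e_1,e_2)$, $(2e_1,2e_2)$, where $e_1,e_2>0$.

For single-valued maps the question belongs to projective geometry. Local rigidity theorems were proved by Shiffman (1995), Artstein-Avidan, Florentin and Milman (2012), Páles (2012), and Kubiś, Morawiec and Zürcher (2020). We use those of Shiffman and Páles. They do not apply directly, since a vertex is constrained only by the objectives that it optimizes, and they do not address the interaction between vertices.

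Families of polytopes with parallel edges, which give the affine maps, go back to Shephard (1963) and McMullen (1973). Recently Boveroux, Carvalho, Lodi and Louveaux (2026) proved quasiconvexity of $f^*$ when one parameter perturbs a single column of the constraint matrix. Our results go in the converse direction and allow arbitrary continuous perturbations. The device of multiplying Menelaus ratios around the faces of a complex is borrowed from incidence geometry; see Richter-Gebert (2006). Standard facts on polytopes are in Ziegler (1995).

## 2. Basic notions and auxiliary results

A function is "quasimonotonic" if it is both quasiconvex and quasiconcave. The map $R$ is "quasiconvex" if $\{e\in S\mid R(e)\cap M\ne\emptyset\}$ is convex for every convex $M$. It is "quasiconcave" if $\{e\in S\mid R(e)\subset M\}$ is convex for every convex $M$, and "quasimonotonic" if it has both properties. It is "convex" if

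$$\theta R(e)+(1-\theta)R(e')\subset R(\theta e+(1-\theta)e')\qquad(0<\theta<1),$$

and "affine" if equality always holds.

Put $h(e,u)=\max\{u^Tx\mid x\in R(e)\}$. The optimal value for the objective $u^Tx$ is $-h(e,-u)$. The following scalarization is standard.

**Proposition 2.1.** Consider a map $R$ with nonempty compact convex values. It is quasimonotonic if and only if $h(\cdot,u)$ is quasimonotonic for every $u$.

**Proof.** For necessity, take $M$ to be a closed half-space. For sufficiency, let $e''\in[e,e']$, $x\in R(e)$ and $x'\in R(e')$. If $R(e'')$ missed $[x,x']$, separation would give a $u$ with $h(e'',u)<\min\{h(e,u),h(e',u)\}$. If $R(e'')\not\subset\operatorname{conv}(R(e)\cup R(e'))$, it would give a $u$ with $h(e'',u)>\max\{h(e,u),h(e',u)\}$. ∎

We say that $R$ has "constant type" if each $R(e)$ is an $n$-dimensional polytope whose vertices $v_1(e),\dots,v_m(e)$ are continuous in $e$, and the sets of indices forming faces do not depend on $e$. We may then speak of the edges, 2-faces and facets of $R$.

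**Proposition 2.2.**

(a) Consider $L(e)$ with $A$ and $b$ continuous and each $R(e)$ nonempty and bounded. If the active rows of $A(e)$ are linearly independent at every feasible point, then $R$ has constant type and its values are simple polytopes.

(b) A Hausdorff continuous map whose values are $n$-dimensional polytopes with a bounded number of vertices has constant type near each point of a dense open subset of $S$.

**Proof.** (a) Linear independence makes $R(e)$ a simple $n$-polytope. The active set $I$ of a vertex persists under small changes of $e$, the vertex being $A_I(e)^{-1}b_I(e)$. The sets $R(e)$ are locally uniformly bounded, and a limit of vertices with active set $I$ is a vertex with active set $I$. Hence the family of these sets is locally constant, and therefore constant. It determines the faces.

(b) The number of vertices is lower semicontinuous and bounded, so it is locally constant on a dense open set. There the vertices move continuously. The orientations of all $(n+1)$-tuples of vertices are locally constant on a further dense open set, and they determine the faces. ∎

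Write $\hat e=(e,1)$ and $\hat x=(x,1)$, and let $\pi(y,\tau)=y/\tau$ for $\tau>0$. A function $v$ is "linear-fractional" if $v(e)=\pi(X\hat e)$ for a matrix $X$, the last coordinate of $X\hat e$ being positive. Its image spans a flat of dimension $\operatorname{rank}X-1$, and its Jacobian has this rank everywhere. A nonconstant linear-fractional function determines its denominator, and hence $X$, up to a positive factor.

We call $R$ a "linear-fractional image" of $\tilde R$ if $\tilde R(e)\subset E^n\times(0,\infty)$ and $R(e)=\pi(\tilde R(e))$. More general linear-fractional transformations reduce to this one, since affine images of convex or affine maps are again convex or affine.

A nonempty level set of a function will be called "regular" if it has no interior. All but countably many nonempty levels are regular.

**Proposition 2.3.** Let $y$ be continuous and quasimonotonic on an open convex set $B$. A regular level $\{y=c\}$ is the intersection of $B$ with a hyperplane, on whose two sides $y-c$ has opposite signs.

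**Proof.** The level is convex, so it lies in a hyperplane $H$. On each side of $H$ the function $y-c$ has constant sign. These signs differ, because $\{y>c\}$ and $\{y<c\}$ are convex. By continuity, $y=c$ on $H\cap B$. ∎

We need two known theorems. The first is a special case of Shiffman's local form of the fundamental theorem of projective geometry.

**Proposition 2.4** (Shiffman (1995)). Let $V\subset E^2$ be open and convex, and let $g:V\to E^2$ be continuous and one-to-one. Suppose that $g(V\cap\ell)$ lies in a line for every line $\ell$ whose direction belongs to a given nonempty open set. Then $g$ is the restriction of a projective transformation.

**Proposition 2.5** (Páles (2012), Theorem 2). Let $y$ be defined on a convex set and have a noncollinear range. Suppose that $y$ maps each open segment $(e,e')$ into the open segment $(y(e),y(e'))$, read as a point when $y(e)=y(e')$. Then $y$ is linear-fractional.

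The last auxiliary result is also known; see Brešar and Šemrl (1999).

**Proposition 2.6.** Let $\phi,\psi$ be nonzero linear maps such that $\phi w,\psi w$ are linearly dependent for all $w$ in a nonempty open set. Then $\phi$ and $\psi$ are proportional, or they have the same one-dimensional range.

**Proof.** Dependence is a polynomial condition, so it holds for all $w$. Suppose that one map, say $\psi$, has rank at least two, and write $\phi w=\lambda(w)\psi w$ off $\ker\psi$. Comparing $w$, $w'$ and $w+w'$ gives $\lambda(w)=\lambda(w')$ when $\psi w,\psi w'$ are independent. Hence $\lambda$ is constant and $\phi=\lambda\psi$. If both ranks are one, evaluate at a point outside both kernels. ∎

## 3. Quasimonotonicity of polytope-valued maps

We begin with a result on pairs of functions.

**Proposition 3.1.** Let $y_1,y_2$ be continuous on an open convex set $B\subset E^k$, and let all their nonnegative combinations be quasimonotonic. If $y_2$ is not constant on some regular level of $y_1$, then $y=(y_1,y_2)$ is linear-fractional, with a matrix of rank three, on some nonempty open convex subset of $B$.

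**Proof.** Call a point a crossing point if the levels of $y_1$ and $y_2$ through it are regular and distinct. On the given level, $y_2$ takes an interval of values, so a crossing point $e_0$ exists.

*Step 1.* Let $e$ be a crossing point. Let $P$ be a two-dimensional plane through $e$, complementary to the intersection of the two level hyperplanes. We show that $y$ maps every neighborhood of $e$ in $P$ onto a neighborhood of $y(e)$.

Assume $y(e)=0$. Take a small parallelogram in $P$, centered at $e$, with sides parallel to the two levels. By Proposition 2.3 there is a $\rho>0$ such that $y_1>\rho$ on one side and $y_1<-\rho$ on the opposite side, while the same holds for $y_2$ on the other pair of sides. For $|c_1|<\rho$, the level $\{y_1=c_1\}$ meets both sides of the second pair. It is convex, so $y_2$ takes every value in $(-\rho,\rho)$ on its intersection with the parallelogram.

*Step 2.* Assume $y(e_0)=0$ and choose $V=(-\rho,\rho)^2\subset y(B)$. We claim that the levels $\{y_l=c\}$ with $|c|<\rho$ are regular.

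Suppose that $\{y_1=c_1\}$ has nonempty interior $O$. Since $O$ is convex and dense in this level, $y_2(O)\supset(-\rho,\rho)$. Choose $c_2$ in this interval so that $\{y_2=c_2\}$ and $\{y_1+y_2=c_1+c_2\}$ are both regular. These two levels have the same nonempty intersection with $O$, so they coincide. Then $y_1$ is constant on $\{y_2=c_2\}$, contrary to $V\subset y(B)$. The argument for $y_2$ is the same.

Thus the open convex set $B'=y^{-1}(V)$ consists of crossing points. Each fiber of $y$ in $B'$ is the intersection of $B$ with a flat of codimension two.

*Step 3.* Let $e\in B'$ and let $P$ be a plane through $e$ complementary to its fiber. By Step 1, $y(P\cap B)$ contains an open square $V'\subset V$ centered at $y(e)$. For $c\in V'$, the level $\{y_1=c_1\}$ meets $P$ in a segment on which $y_2$ is not constant. Hence $y^{-1}(c)$ meets $P$ exactly once.

By invariance of domain, $y$ is a homeomorphism from the convex set $P\cap y^{-1}(V')$ onto $V'$. Let $g$ be its inverse. If a line $\ell$ has a normal with positive coordinates, then $g(V'\cap\ell)$ is convex by hypothesis. It has no interior in $P$, so it lies in a line. By Proposition 2.4, the restriction of $y$ to $P$ is projective near $e$.

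*Step 4.* Consider a segment in $B'$ that is not contained in a fiber. At none of its points is it parallel to the fiber, so at each point it lies in a plane of the kind used in Step 3. Therefore $y$ maps it locally, and hence globally, one-to-one into a line. Proposition 2.5 now applies on $B'$, and the rank is three because $y(B')=V$. ∎

We call a vertex $v_i$ "mobile" if $v_i(S)$ cannot be covered by countably many rectifiable curves. This holds if $v_i$ is continuously differentiable with Jacobian of rank at least two somewhere. A linear-fractional vertex is mobile exactly when its matrix has rank at least three.

An open ball $B\subset S$ is "admissible" for $v_i$ if there is a nonempty open convex cone $\Gamma$ such that $v_i(e)$ is the unique maximizer of $u^Tx$ on $R(e)$ for all $e\in B$ and $u\in\Gamma$. By continuity, all sufficiently small balls about a given point are admissible.

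**Proposition 3.2.** Consider a quasimonotonic map of constant type. Every mobile vertex is linear-fractional on all of $S$.

**Proof.** Write $v=v_i$. Countably many admissible balls cover $S$. Choose one, $B$, such that $v(B)$ is not covered by countably many rectifiable curves. Take a basis $u_1,\dots,u_n$ in the corresponding cone and put $y_l=u_l^Tv$. By Proposition 2.1, all nonnegative combinations of the $y_l$ are quasimonotonic on $B$.

Suppose that $v$ is constant on every regular level of every $y_l$. Each regular level meets a segment in $B$ with rational endpoints. The image of such a segment is rectifiable, since all $y_l$ are monotone on it. The points lying on no regular level contribute only countably many values of $v$. This contradicts the choice of $B$.

After relabeling, Proposition 3.1 therefore shows that $(y_1,y_2)$ is linear-fractional, with a matrix of rank three, on a smaller ball. If $y_3$ is constant on all levels of both $y_1$ and $y_2$ in that ball, it is constant there. Otherwise Proposition 3.1 applies to $(y_1,y_3)$ or $(y_2,y_3)$. In either case $y_3$ is linear-fractional on a smaller ball, with the same denominator as $y_1$ and $y_2$. Continuing, we obtain $v(e)=\pi(X\hat e)$ on some ball, with $\operatorname{rank}X\ge3$.

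Let $O$ be the interior of the set where $X\hat e$ is a positive multiple of $\hat v(e)$. Suppose that $O\ne S$. Then some open ball $B_0\subset O$ has a boundary point $e_1\in S\setminus O$. By continuity, $X\hat e_1=\tau\hat v(e_1)$ with $\tau\ge0$. If $\tau=0$, then $v$ is constant on every chord of $B_0$ issuing from $e_1$, hence on $B_0$, which is impossible. Thus $v'(e)=\pi(X\hat e)$ is defined on an admissible ball $B$ about $e_1$, with cone $\Gamma$.

The Jacobian of $v'$ has rank at least two. We can therefore choose $u_0\in\Gamma$ such that the level of $u_0^Tv'$ through $e_1$ is a hyperplane not tangent to $B_0$. It meets $B\cap B_0$. For all $(u,e)$ near $(u_0,e_1)$, so does the level hyperplane $H$ of $u^Tv'$ through $e$.

The level of $u^Tv$ in $B$ with value $u^Tv'(e)$ is convex and agrees with $H$ in $B\cap B_0$. It is therefore regular, and equals $H\cap B$. Hence $u^Tv(e)=u^Tv'(e)$ for an open set of vectors $u$. Thus $v=v'$ near $e_1$, a contradiction. ∎

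From now on, $X_i$ denotes a matrix of the linear-fractional vertex $v_i$.

**Proposition 3.3.** Consider a quasimonotonic map of constant type. If an edge joins two mobile vertices $v_i,v_j$, then $X_i-\lambda X_j$ has rank one for some $\lambda>0$.

**Proof.** Let $M(e)$ be the two-dimensional span of $X_i\hat e$ and $X_j\hat e$. Let $u$ expose the edge in $R(e)$, and put $c=h(e,u)$ and $\xi=(u,-c)$. Such vectors $\xi$ form a nonempty open subset of $M(e)^\perp$.

Near $e$, the convex set $\{e'\mid h(e',u)>c\}$ is the union of

$$\{e'\mid\xi^TX_i\hat e'>0\}\quad\text{and}\quad\{e'\mid\xi^TX_j\hat e'>0\}.$$

Two distinct open half-spaces with $e$ on their boundaries do not have a union that is convex near $e$. Consequently,

$$X_i^T\xi\ \text{ and }\ X_j^T\xi\ \text{ are positively proportional if both are nonzero.}\tag{3.1}$$

Both matrices have rank at least three, so $X_i^T$ and $X_j^T$ are nonzero on $M(e)^\perp$. By Proposition 2.6, these two restrictions are proportional or have the same one-dimensional range.

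In the second case, both matrices have rank three and both ranges contain $M(e)$. If the ranges of $X_i$ and $X_j$ are equal, the restrictions also have equal kernels, so they are again proportional. If the ranges differ, $X_i\hat e$ lies in their two-dimensional intersection, which confines $e$ to a proper affine subspace.

Outside that subspace there is therefore a number $\lambda(e)$ with

$$\operatorname{range}\,(X_i-\lambda(e)X_j)\subset M(e),$$

and $\lambda(e)>0$ by (3.1). Some $3\times3$ minor of $X_i-\lambda X_j$ is a nonzero polynomial in $\lambda$, so $\lambda(e)$ takes finitely many values. One value $\lambda$ is then taken on a set of parameters whose vectors $\hat e$ span $E^{k+1}$.

If $X_i-\lambda X_j$ had rank two, its range would equal $M(e)$ for all these parameters. It would then contain the range of $X_i$, which is impossible. The rank is not zero, because $v_i\ne v_j$. ∎

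**Proposition 3.4.** Consider a map $R$ of constant type with all vertices mobile. The following are equivalent.

(a) $R$ is quasimonotonic.

(b) The vertices are linear-fractional, and for each edge $ij$ there is a $\lambda_{ij}>0$ such that $X_i-\lambda_{ij}X_j$ has rank one.

(c) The vertices are linear-fractional, and for each edge there is a fixed point of projective space that, for every $e$, lies on the line of the edge and outside the edge.

**Proof.** Propositions 3.2 and 3.3 show that (a) implies (b).

Assume (b), and write

$$X_i-\lambda_{ij}X_j=p_{ij}\alpha_{ij}^T.\tag{3.2}$$

Since $v_i(e)\ne v_j(e)$, we have $\alpha_{ij}^T\hat e\ne0$ on $S$. Thus $p_{ij}$ is always a combination of $\hat v_i(e)$ and $\hat v_j(e)$ with nonzero coefficients of opposite signs. This is (c).

Conversely, let $p$ represent the point in (c). Modulo $p$, the maps $X_i,X_j$ have rank at least two and have dependent values at every $\hat e$. By Proposition 2.6, $X_i-\lambda X_j$ has range spanned by $p$ for some $\lambda$. The position of $p$ gives $\lambda>0$, so (b) holds.

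It remains to derive (a) from (b). Fix $u$ and $e$, let $F$ be the face of maximizers, and put $\xi=(u,-h(e,u))$. For every edge $ij$ of $F$ we have $\xi^Tp_{ij}=0$, and hence $X_i^T\xi=\lambda_{ij}X_j^T\xi$. The graph of $F$ is connected, so the vectors $X_i^T\xi$, $i\in F$, are positive multiples of one another. Therefore, for $e'$ near $e$ and every $i\in F$,

$$\operatorname{sign}\,[h(e',u)-h(e,u)]=\operatorname{sign}\,\xi^TX_i\hat e'.\tag{3.3}$$

Restrict $h(\cdot,u)$ to the intersection of $S$ with a line. By (3.3), at each point the restriction either is locally constant or strictly crosses its level. An interval of constancy can thus have no endpoint in $S$. Hence the restriction is constant or has no local extremum, in which case it is strictly monotone. Proposition 2.1 gives (a). ∎

We call $p_{ij}$ the "pivot" of the edge. The proof also yields more regularity of $f^*$ than was assumed.

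**Corollary 3.5.** Consider $P'(e)$ with $f$ linear and $R$ quasimonotonic, of constant type, with all vertices mobile. Then $f^*$ is constant or strictly monotone on each segment. Moreover, parameters with the same optimal value have the same optimal face.

**Proof.** The first assertion was just proved. By (3.3), the optimal face is locally constant on each level of $f^*$, and the levels are convex. ∎

## 4. Linear-fractional images of affine maps

In this section $R$ is quasimonotonic, of constant type, with all vertices mobile.

The number $\lambda_{ij}$ in (3.2) is unique, since two different values would give $\operatorname{rank}X_j\le2$. Also $\lambda_{ji}=1/\lambda_{ij}$. For a 2-face $G$ with vertices $1,\dots,r$ in cyclic order, define the "Menelaus number"

$$\Lambda(G)=\lambda_{12}\lambda_{23}\cdots\lambda_{r1}.$$

It is unchanged when the matrices $X_i$ are rescaled.

To explain the name, let $d_i(e)$ be the last coordinate of $X_i\hat e$, and let $q_{ij}\in E^n$ be the point represented by $p_{ij}$. Then (3.2) gives

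$$\frac{\|v_i-q_{ij}\|}{\|v_j-q_{ij}\|}=\frac{\lambda_{ij}d_j}{d_i},$$

where the left side is read as $1$ for a pivot at infinity. Thus $\Lambda(G)$ is the product of these ratios around $G$, for every $e$.

**Proposition 4.1.** If the pivots of a 2-face $G$ are collinear, then $\Lambda(G)=1$. If they are not, then $G$ stays in a fixed plane.

**Proof.** Let $L\subset E^{n+1}$ be the span of these pivots. It lies in the three-dimensional span of $\hat v_1(e),\dots,\hat v_r(e)$, which has the basis $\hat v_1(e),p_{12},p_{r1}$. If $\dim L=3$, this span equals $L$ for every $e$.

If $\dim L=2$, then $\hat v_1(e)\notin L$. Applying (3.2) around $G$ gives $(1-\Lambda(G))X_1\hat e\in L$. Hence $\Lambda(G)=1$. ∎

**Proposition 4.2.** Consider a quasimonotonic map $R$ of constant type with all vertices mobile. The following are equivalent.

(a) $\Lambda(G)=1$ for every 2-face $G$.

(b) Near every point of $S$, $R$ is a linear-fractional image of an affine polytope-valued map.

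(c) Near some point of $S$, $R$ is a linear-fractional image of a convex map.

In particular, all three hold if no 2-face stays in a fixed plane.

**Proof.** Assume (a). The 2-skeleton of a polytope is simply connected, so the product of the $\lambda_{ij}$ around every cycle of the graph is one. We may therefore rescale the $X_i$ so that all $\lambda_{ij}=1$.

Fix $e_0\in S$. Take a small simplex in $S$ with $e_0$ in its interior, with vertices $e^0,\dots,e^k$ and barycentric coordinates $\theta_l(e)$. On this simplex put

$$\tilde R(e)=\sum_{l=0}^k\theta_l(e)K_l,\qquad K_l=\operatorname{conv}\{X_1\hat e^l,\dots,X_m\hat e^l\}.$$

This map is affine. Since $\tilde R(e)$ is convex and contains every $X_i\hat e$, we have $\pi(\tilde R(e))\supset R(e)$.

For a facet $F$, write its inequality as $\xi(e)^T\hat x\le0$, with $\xi(e)$ a continuous unit vector. Fix $i\in F$. For $j\in F$ we have $X_j^T\xi(e)=X_i^T\xi(e)$, since $\xi(e)$ annihilates the pivots of $F$. For $j\notin F$, the inequality

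$$\xi(e)^T(X_j-X_i)\hat e'<0$$

holds at $e=e'=e_0$. It therefore holds for all $e,e'$ in the simplex, if the simplex is small enough.

Thus $X_i\hat e^l$ maximizes $\xi(e)$ on $K_l$, and the maximum of $\xi(e)$ on $\tilde R(e)$ is $\xi(e)^TX_i\hat e=0$. Hence $\pi(\tilde R(e))\subset R(e)$. This proves (b), which clearly implies (c).

Now assume that $R=\pi\circ\tilde R$ on a ball $B$, with $\tilde R$ convex. We may suppose that $B$ is admissible for every vertex. Fix a vertex $v_i$, with cone $\Gamma$, and consider the nonempty sets

$$T(e)=\{\tau>0\mid\tau X_i\hat e\in\tilde R(e)\}.$$

Call $e,e'\in B$ linked if $v_i(e)-v_i(e')$ is nonzero and orthogonal to some $u\in\Gamma$. For such a pair, let $\tau\in T(e)$, $\tau'\in T(e')$ and $e''=(e+e')/2$. Then

$$z=\tfrac12(\tau X_i\hat e+\tau'X_i\hat e')\in\tilde R(e'').$$

Both $\pi(z)$ and $v_i(e'')$ lie on $[v_i(e),v_i(e')]$, where $u^Tx$ is constant. Uniqueness of the maximizer gives $\pi(z)=v_i(e'')$. Since $X_i\hat e$ and $X_i\hat e'$ are independent, $\tau=\tau'$. So $T(e)$ and $T(e')$ are the same singleton.

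Every $e\in B$ is linked to some $e'$, because the fibers of $v_i$ have codimension at least two and the levels of $u^Tv_i$ have codimension at most one. The points linked to $e'$ form an open set. Hence $T$ is locally constant, and so constant. After rescaling, we have $X_i\hat e\in\tilde R(e)$ for all $i$ and all $e\in B$.

Finally, take an edge $ij$, a point $e\in B$, and a vector $\xi=(u,-h(e,u))$ exposing the edge, with $X_j^T\xi\ne0$. For small $d\in E^k$ put $\bar d=(d,0)$. The midpoint of $X_i(\hat e+\bar d)$ and $X_j(\hat e-\bar d)$ lies in $\tilde R(e)$, on which $\xi$ is nonpositive. Thus $\xi^T(X_i-X_j)\bar d\le0$ for all small $d$.

It follows that $X_i^T\xi=X_j^T\xi$, since both vectors also annihilate $\hat e$. But $X_i^T\xi=\lambda_{ij}X_j^T\xi$, so $\lambda_{ij}=1$. This proves (a). The last assertion follows from Proposition 4.1. ∎

**Remark 4.3.** In the interior of the simplex, the polytopes $\tilde R(e)$ constructed above have a fixed normal fan and a support function affine in $e$. They are thus the feasible sets of a linear program with a fixed matrix and an affine right-hand side.

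**Example 4.4.** On $S=(0,\infty)^2$ let

$$R(e)=\{x\in E^2\mid x_1\le2e_1,\ \ x_2\ge e_2,\ \ e_1x_2\le e_2x_1\}.$$

The vertices are $(e_1,e_2)$, $(2e_1,e_2)$ and $(2e_1,2e_2)$, with matrices

$$X_1=\operatorname{diag}(1,1,1),\qquad X_2=\operatorname{diag}(2,1,1),\qquad X_3=\operatorname{diag}(2,2,1).$$

Each of $X_1-X_2$, $X_2-X_3$ and $X_3-2X_1$ has rank one. Hence $R$ is quasimonotonic, with $\Lambda=2$. On no open set is it a linear-fractional image of a convex map.

The same is true of $R(e)\times[0,1]^{n-2}$ in $E^n$. Its support function differs from that of $R$ by a term independent of $e$, and its 2-face $R(e)\times\{0\}$ has Menelaus number $2$.

Such examples pass through every polygon.

**Proposition 4.5.** Let $Q\subset E^2$ be a convex polygon with $r$ vertices, and let $\Lambda>0$, $\Lambda\ne1$. On a ball in $E^r$ there is a quasimonotonic map of constant type, with mobile vertices and Menelaus number $\Lambda$, that takes the value $Q$.

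**Proof.** Let $w_1,\dots,w_r$ be the vertices in cyclic order. Choose positive $\lambda_l$ with product $\Lambda$, and put $p_l=\hat w_l-\lambda_l\hat w_{l+1}$. Since $\Lambda\ne1$, the cyclic system

$$z_l-\lambda_lz_{l+1}=e_lp_l\qquad(l=1,\dots,r)$$

has a unique solution. Each $z_l(e)$ is a combination of all the vectors $e_jp_j$, with nonzero constant coefficients.

At $e=(1,\dots,1)$ we have $z_l=\hat w_l$. Hence the $p_j$ span $E^3$, and each linear map $z_l$ has rank three. Near this point the $\pi(z_l(e))$ are the vertices of a convex polygon, and Proposition 3.4 applies. ∎

## 5. Right-hand-side representations

For simple polytopes the representation holds on all of $S$ and needs no additional variable.

**Proposition 5.1.** Consider a map $R$ of constant type whose values are simple polytopes. Suppose that all vertices are mobile and that no 2-face stays in a fixed plane. Then $R$ is quasimonotonic if and only if there are fixed vectors $\eta,\beta_F\in E^{n+1}$ and $\delta,\gamma_F\in E^{k+1}$ such that, for every $e\in S$:

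(i) $\delta^T\hat e>0$, and $\eta^T\hat x>0$ on $R(e)$;

(ii) each facet $F$ of $R(e)$ is defined by the inequality

$$\beta_F^T\hat x\ \le\ \frac{\gamma_F^T\hat e}{\delta^T\hat e}\ \eta^T\hat x.\tag{5.1}$$

**Proof.** Let $R$ be quasimonotonic. By Proposition 4.1, the pivots of each 2-face are collinear. As in the proof of Proposition 4.2, we may take all $\lambda_{ij}=1$.

The $n$ pivots at a vertex $i$, together with $\hat v_i(e)$, form a basis of $E^{n+1}$. Let $H_i$ be the hyperplane spanned by these pivots. If $ij$ and $il$ are distinct edges, simplicity puts them in a common 2-face. The two pivots of that face at $j$ span all its pivots, so $p_{il}\in H_j$. Hence $H_i=H_j$, and all the $H_i$ equal one hyperplane $H=\eta^\perp$.

By (3.2), $\delta=X_i^T\eta$ does not depend on $i$. Since $\hat v_i(e)\notin H$, the function $\delta^T\hat e$ has no zero on $S$. We choose the sign of $\eta$ to make it positive, which gives (i).

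For a facet $F$, intersect $H$ with the span of the vectors $\hat v_i(e)$, $i\in F$. The intersection $L_F$ has dimension $n-1$. It is spanned by the pivots of $F$, so it does not depend on $e$. Choose $\beta_F$ orthogonal to $L_F$ but not to $H$. Then $\gamma_F=X_i^T\beta_F$ is the same for all $i\in F$.

Equality in (5.1) therefore defines the hyperplane of $F$. By continuity, a vertex outside $F$ stays on one side of it throughout $S$. Changing the signs of $\beta_F$ and $\gamma_F$ if necessary, we obtain (ii).

Conversely, assume (i) and (ii). At a vertex $i$, the vector $\eta$ and the $n$ vectors $\beta_F$ with $i\in F$ are independent. The system

$$\eta^Tz=\delta^T\hat e,\qquad\beta_F^Tz=\gamma_F^T\hat e\quad(i\in F)$$

thus has a unique solution $z=X_i\hat e$, which is a positive multiple of $\hat v_i(e)$. The systems of adjacent vertices share $n$ independent equations, so $X_i-X_j$ has rank one. Proposition 3.4 completes the proof. ∎

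In the variables $z=\hat x/\eta^T\hat x$ and the parameters $\hat e/\delta^T\hat e$, the constraints (5.1) have a fixed matrix and a linear right-hand side. We now specialize to $L(e)$.

**Corollary 5.2.** Consider $L(e)$ under the assumptions of Proposition 2.2(a), with $A$ and $b$ continuously differentiable. Suppose that the Jacobian of each vertex has rank at least three at some point. Then $f^*$ is quasimonotonic for every linear objective if and only if the constraints have the form (5.1), with (i) satisfied, after rows that are never active are deleted and the others are multiplied by positive functions of $e$.

**Proof.** Each vertex is mobile and lies in no fixed plane. The remaining rows correspond one-to-one to the facets. Apply Propositions 2.1, 2.2 and 5.1. ∎

**Remark 5.3.** Rank three cannot be replaced by rank two, in any dimension. The maps of Example 4.4 are simple, and their vertices have Jacobians of rank two. A representation (5.1) would give all $\lambda_{ij}=1$, whereas one Menelaus number is $2$.

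The next two examples concern the other standing assumptions.

**Example 5.4.** Let $K=[-1,1]^n$ and $R(e)=\exp(e_1)K$. This map is quasimonotonic and of constant type, but its vertices are not linear-fractional. Thus mobility cannot be dropped from Proposition 3.4.

**Example 5.5.** With the same $K$ and $S=E^n$, let $R(e)=\operatorname{conv}((e+K)\cup\{2e\})$. Then

$$h(e,u)=u^Te+\max\{\|u\|_1,\ u^Te\}$$

is an increasing function of $u^Te$, so $R$ is quasimonotonic. For $e\in K$ we have $R(e)=e+K$, while outside $K$ a new vertex appears. Thus a representation (5.1) need not persist across a change of type.

## 6. Concluding remarks

Section 3 shows that quasimonotonicity is a rigid property of polytope-valued maps of constant type. A mobile vertex must be linear-fractional (Proposition 3.2), and an edge joining two such vertices must turn about a fixed pivot (Proposition 3.3). When all vertices are mobile, these conditions are also sufficient (Proposition 3.4).

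Section 4 compares these maps with affine ones. The Menelaus numbers decide whether a local linear-fractional representation exists (Proposition 4.2), and they can differ from one only on 2-faces that stay in fixed planes (Proposition 4.1). Example 4.4 and Proposition 4.5 show that quasimonotonic maps form a strictly larger class than linear-fractional images of affine maps. Section 5 gives the global right-hand-side form for simple polytopes with mobile vertices and no 2-face in a fixed plane.

Two matters are not settled here. We have not classified maps with vertices that are not mobile, although Propositions 3.2 and 3.3 still apply to their mobile vertices. Nor have we described how the regions of constant type in Proposition 2.2(b) can fit together.
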